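\documentclass[a4paper,12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Eg}{\mathbf{E}^{(g)}}
\newcommand{\Et}{\widetilde{\mathbf{E}}}
\newcommand{\alin}{\alpha^{\mathbf{(lin)}}}
\newcommand{\qlin}{q^{\mathbf{(lin)}}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kbar}{\bar\kappa}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A tail threshold for high temperature replica symmetry]{A sharp tail threshold for high temperature replica symmetry in the compensated Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carmona proved the replica symmetric formula at high temperature for the Sherrington-Kirkpatrick model with bounded symmetric spins, each Boltzmann weight being divided by its mean. This compensated model makes sense for every spin law, even one without moments. We ask for which laws, in zero external field, the formula holds at all sufficiently high temperatures.

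Our main results concern spins with mean $m\neq0$:
\begin{itemize}
\item The answer is yes if an explicit tail constant $\kbar$ is less than $m^2$, and no if it is greater. The case of equality is left open.
\item If $|\sigma|$ has a density equivalent to $2c/a^3$, then $\kbar=c$. The de Almeida-Thouless condition gives the wrong threshold $c=\frac32m^2$.
\item Finite variance is neither necessary nor sufficient. For some laws with finite variance, the formula alternately holds and fails infinitely often as the temperature tends to infinity.
\end{itemize}
We also settle the cases of centered spins and of spins without a mean.
\end{abstract}

\maketitle

\section{Introduction}

Let the spins $\sigma_1,\dots,\sigma_n$ be iid real random variables under $\PP$. Let $(g_{ij})_{i\le j}$ and $g$ be independent standard Gaussian variables, with expectation $\Eg$, and set
$$H_n=\sqrt{\frac2n}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\frac1{\sqrt n}\sum_i g_{ii}\sigma_i^2 .$$
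As in Carmona~\cite{Car}, the inverse temperature is $\sqrt{2t}$ and every Boltzmann weight is divided by its mean over the disorder:
$$Z_n(t)=\E\exp\Big(\sqrt t\,H_n-\frac t{2n}\Big(\sum_i\sigma_i^2\Big)^2\Big),\qquad \alpha_n(t)=\frac1n\Eg\log Z_n(t).$$
From now on $\sigma$ denotes a single spin. We take no external field. A field $h$ with $\E e^{h\sigma}<\infty$ only tilts the spin law and adds a constant to the free energy, so our results apply to the tilted law.

With $\phi(u,v)=\log\E e^{u\sigma+v\sigma^2}$, the free energy and the overlap of the linear model are
$$\alin(x)=\Eg\phi(g\sqrt x,-x/2),\qquad \qlin(x)=\Eg(\partial_u\phi)^2(g\sqrt x,-x/2).$$
The limit $\alpha_\infty(t)=\lim_n\alpha_n(t)$ always exists (see Section~\ref{sec:sk}). The replica symmetric formula is the identity
\begin{equation}\label{RS}\tag{RS}
\alpha_\infty(t)=\min_{q\ge0}\Big(\alin(2qt)+\frac t2q^2\Big).
\end{equation}
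We say that the spin law \emph{has a high temperature phase} if \eqref{RS} holds for all sufficiently small $t>0$.

Carmona~\cite{Car} showed that symmetric laws on $[-1,1]$ have such a phase. For bounded spins the free energy is now known at all temperatures, by Panchenko~\cite{Pan} without the compensation and by Mourrat and Panchenko~\cite{MP} and H.-B.~Chen~\cite{HBC} with it. Gaussian spins were treated by Barra, Genovese, Guerra and Tantari~\cite{BGGT}. The variable $Z_n(t)$ is also the likelihood ratio of the spiked Wigner model, studied for bounded priors by El Alaoui, Krzakala and Jordan~\cite{EKJ}.

The compensation is quartic in the spins, so $Z_n(t)$ is finite whatever their law. It is therefore natural to ask how general the spins can be: \emph{which laws have a high temperature phase?}

Let $T(a)=\PP(|\sigma|>a)$, let $\gamma$ be the standard Gaussian density, and define
$$\kappa(a)=a^2\sqrt{\log a}\;\E\Big[\gamma\Big(2\sqrt{\log a}\,\Big(\frac{|\sigma|}a-1\Big)\Big);\,|\sigma|>\frac a2\Big],\qquad \kbar=\limsup_{a\to\infty}\kappa(a).$$
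Thus $\kappa(a)$ is $a^3/2$ times the density of $|\sigma|$ at $a$, smoothed at the scale $a/(2\sqrt{\log a})$.

\begin{theorem}\label{thm:main}
1) Suppose that $\sigma$ has a finite mean $m\ne0$. There is a high temperature phase if $\kbar<m^2$, and there is none if $\kbar>m^2$. In particular, a high temperature phase requires
$$\limsup_{a\to\infty}a^2\,\PP(|\sigma|>a)\le m^2 .$$

2) If $\sigma$ has mean $0$, there is a high temperature phase if and only if $T(a)=O(a^{-4}\log a)$.

3) If $\E|\sigma|=\infty$, there is no high temperature phase.
\end{theorem}

The only laws not covered are those with $\kbar=m^2>0$.

Let $q=q(t)$ be any minimizer in \eqref{RS}. The condition of de Almeida and Thouless~\cite{AT} reads
$$\mathrm{AT}(t):=2t\,\Eg(\partial_u^2\phi)^2(g\sqrt{2qt},-qt)\le1 .$$
For $\pm1$ spins it is necessary for \eqref{RS} by Toninelli~\cite{Ton}, and sufficient by Lopatto~\cite{Lop}. Such local conditions can fail to be sufficient for three-valued spins~\cite{Pan} and for mixed $p$-spin models~\cite{MS}, but those models are still replica symmetric at high enough temperature. With heavy tails the discrepancy persists up to infinite temperature.

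\begin{theorem}\label{thm:regular}
Suppose that $|\sigma|$ has a density $f$ with $a^3f(a)\to2c\in[0,\infty)$ as $a\to\infty$, and that $m=\E\sigma\neq0$. Then \eqref{RS} holds for all small $t$ if $c<m^2$, and fails for all small $t$ if $c>m^2$. On the other hand,
$$\lim_{t\to0}q(t)=m^2,\qquad \lim_{t\to0}\mathrm{AT}(t)=\frac{2c}{3m^2}.$$
\end{theorem}

For example, let $\sigma-m$ have Student's density $(2+y^2)^{-3/2}$. The variance is infinite and $c=1$. The threshold is $|m|=1$, whereas the de Almeida-Thouless condition predicts $|m|=\sqrt{2/3}$.

\begin{theorem}\label{thm:moments}
1) If $\E\big[\sigma^2\sqrt{\log(2+|\sigma|)}\big]<\infty$ and $\E\sigma\ne0$, there is a high temperature phase.

2) Let $\psi:[1,\infty)\to[1,\infty)$ satisfy $\psi(a)=o(\sqrt{\log a})$. There are a discrete law on $[1,\infty)$ with $\E[\sigma^2\psi(\sigma)]<\infty$ and a sequence $t_j\downarrow0$ such that \eqref{RS} holds at $t_j$ for even $j$ and fails for odd $j$.
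\end{theorem}

The key ingredient is an analysis of the linear model as $x\to0$. The Parisi formula reduces \eqref{RS} to an inequality $x\Lambda(x)\le\qlin(x)$ involving one spin. This reduction adapts arguments of \cite{Ton,AC,JT,WKC}, and we claim no novelty for it. The new work has two parts. First, a differential inequality for two Hermite coefficients shows that stability at all small $x$ forces the tail to be at most $a^{-2}\log a$, up to a constant. Second, for such tails we show that $\Lambda(x)$ is governed by the rare fields $|g|\approx\sqrt{2\log(1/x)}$, at which the spin hesitates between an ordinary value and a huge one. This scale is familiar from sparse estimation~\cite{DJHS,BM}. The two thresholds of Theorem~\ref{thm:regular} come from the integrals $\int_0^\infty(1+\rho)^{-3}d\rho=\frac12$ and $\int_0^\infty(1+\rho)^{-4}d\rho=\frac13$.

\section{The linear model}\label{sec:lin}

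Let $B$ be a Brownian motion under $\Eg$, and put
$$L(x,y)=\E e^{y\sigma-x\sigma^2/2},\qquad L_x=L(x,B_x).$$
Then $(L_x)_{x\ge0}$ is a positive martingale and $\alin(x)=\Eg\log L_x$. Let $\br{\cdot}_x$ be the spin law tilted by $e^{\sigma B_x-x\sigma^2/2}/L_x$, with mean $m_x$ and variance $v_x$. For $0<x\le s$ define
\begin{gather*}
A(x,s)=\Eg\Big[\frac{L_s}{L_x}v_s^2\Big],\qquad M(s)=\Eg[L_sv_s^2],\\
\Lambda(x)=\sup_{s>x}\frac2{(s-x)^2}\int_x^s(s-u)A(x,u)\,du .
\end{gather*}
Letting $s\downarrow x$ and using Fatou's lemma, we get $A(x,x)\le\Lambda(x)$.

For fixed $x>0$ we use the variables $w=\sqrt x\,\sigma$ and $z=B_x/\sqrt x$, and the functions
$$\ell(z)=\E e^{zw-w^2/2},\qquad b(z)=\ell'(z)/\ell(z)=\br w .$$
The derivative $b'$ is the variance of $w$ under $\br\cdot$, and
$$x\qlin(x)=\int b^2\gamma,\qquad x^2A(x,x)=\int b'^2\gamma,\qquad x^2M(x)=\int b'^2\ell\gamma .$$
The function $\ell\gamma$ is the density of $w+g$. Letting $\E$ also average over $g$, Bayes' formula gives
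\begin{equation}\label{bayes}
\int\br{f(w,z)}\,\ell(z)\gamma(z)\,dz=\E f(w,w+g)\qquad(f\ge0).
\end{equation}
Since $b'^2\le\br{(w-z)^4}$, it follows that $M(x)\le3/x^2$.

Constants $C$ may depend on the spin law. Fix $K_0$ with $T(K_0)\le\frac12$. For $K\ge K_0$,
\begin{equation}\label{ell}
(1-T(K))\,e^{-K\sqrt x|z|-K^2x/2}\le\ell(z)\le e^{z^2/2}.
\end{equation}
For bounded $x$ this gives $\br{e^{(w-z)^2/2}}=e^{z^2/2}/\ell(z)\le Ce^{z^2}$. By Markov's inequality,
\begin{equation}\label{poly}
|\log\ell(z)|\le C(1+z^2),\qquad \br{|w|^p}\le C_p(1+|z|)^p\quad(p\ge1).
\end{equation}
The same constants serve for the spin conditioned on $|\sigma|\le K$, for any $K\ge K_0$. These bounds justify the differentiations and Gaussian integrations by parts below. By dominated convergence, $\alin(x)$ and $\int b^2\gamma$ tend to $0$ with $x$.

The equation $\partial_xL=-\frac12\partial_y^2L$ becomes, at fixed $z$,
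\begin{equation}\label{pde}
x\,\partial_x\log\ell=\tfrac12(zb-b')-\tfrac12b^2 .
\end{equation}
Integrating against $\gamma$ gives $(\alin)'=-\frac12\qlin$, as in~\cite{Car}. Finally, the identity $\int z^2b^2\gamma=\int(b^2+2zbb')\gamma$ and the bound $2zbb'\le\frac12z^2b^2+2b'^2$ give
\begin{equation}\label{weight}
\int z^2b^2\gamma\le2\int b^2\gamma+4\int b'^2\gamma .
\end{equation}

Our first result makes no assumption on the law.

\begin{proposition}\label{prop:apriori}
Suppose that $xA(x,x)\le\qlin(x)$ for all small $x>0$. Then $\qlin$ is bounded near $0$, and
\begin{equation}\label{tail}
T(a)=O(a^{-2}\log a).
\end{equation}
If moreover $\E\sigma=0$, then $\qlin(x)=O(x)$.
\end{proposition}

\begin{proof}
Let $\beta_j(x)$ be the coefficients of $b$ in the orthonormal Hermite basis, and let $N^2=\beta_0^2+\beta_1^2$. The hypothesis says that $\int b'^2\gamma\le\int b^2\gamma$, that is, $\sum_{j\ge2}(j-1)\beta_j^2\le\beta_0^2$. Hence $\int b^2\gamma\le2N^2$, and $\int z^2b^2\gamma\le12N^2$ by \eqref{weight}.

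We have $\beta_0=\int z(\log\ell)\gamma$ and $\beta_1=\int(z^2-1)(\log\ell)\gamma$. So \eqref{pde} gives
\begin{equation}\label{ode}
x\frac{d\beta_0}{dx}=\tfrac12\beta_0+O(N^2),\qquad x\frac{d\beta_1}{dx}=\beta_1+O(N^2).
\end{equation}
Therefore $x\frac d{dx}N^2\ge(1-CN)N^2$. Since $N\to0$, the function $N^2/\sqrt x$ is nondecreasing near $0$, and $N=O(x^{1/4})$. Inserting this bound, we find that $x^{-1}N^2e^{Cx^{1/4}}$ is nondecreasing near $0$ for some $C$. Thus $N^2=O(x)$, and $\qlin\le2N^2/x$ is bounded.

It follows that
$$\int(\sqrt\ell-1)^2\gamma=2\int(1-\sqrt\ell)\gamma\le-\alin(x)\le Cx .$$
As $\ell\le2+2(\sqrt\ell-1)^2$, for every $r>0$ we get
$$\tfrac12T(r/\sqrt x)\le\PP(|w+g|>r)\le2e^{-r^2/2}+Cx .$$
The choice $r=2\sqrt{\log a}$, $x=r^2/a^2$ proves \eqref{tail}.

In particular $\sigma$ is integrable, so $b(z)/\sqrt x\to\E\sigma$ for each $z$. These functions are bounded in $L^2(\gamma)$, hence $\beta_0/\sqrt x\to\E\sigma$. Suppose that $\E\sigma=0$. By \eqref{ode}, the derivative of $\beta_0/\sqrt x$ is $O(x^{-1/2})$, so $\beta_0=O(x)$. The derivative of $\beta_1/x$ is $O(N^2/x^2)=O(1/x)$, so $N=O(x\log(1/x))$. That derivative is then $O(\log^2x)$, which is integrable at $0$. Hence $N=O(x)$ and $\qlin(x)=O(x)$.
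\end{proof}

Before computing $\Lambda$, we note that
\begin{equation}\label{kappatail}
\limsup_{a\to\infty}a^2T(a)\le\kbar .
\end{equation}
Indeed, for $\eps>0$, Fubini's theorem gives
$$\int_{a_0}^\infty\frac{2\kappa(a)}{a^3}\,da\ge T\big((1+\eps)a_0\big)\inf_{y>(1+\eps)a_0}\int_{y/(1+\eps)}^{2y}2\sqrt{\log a}\;\gamma\Big(2\sqrt{\log a}\Big(\frac ya-1\Big)\Big)\frac{da}a .$$
The infimum is at least $1-o(1)$ as $a_0\to\infty$, by the substitution $a=y(1+u/(2\sqrt{\log y}))$ and Fatou's lemma. The left side is at most $(\kbar+o(1))/a_0^2$, and \eqref{kappatail} follows.

For small $x$, let $\theta=\theta(x)$ be the large solution of $x=\theta^2e^{-\theta^2/2}$, and let $a(x)=\theta/\sqrt x$. Then $\theta=2\sqrt{\log a(x)}$, and
\begin{equation}\label{k}
k(x):=\kappa(a(x))=\frac{\theta^3}{2x}\,\E\big[\gamma(|w|-\theta);\,|w|>\theta/2\big].
\end{equation}

\begin{proposition}\label{prop:asympt}
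The following estimates hold as $x\to0$.

1) Under \eqref{tail}, we have $xA(x,x)\ge(\frac23-o(1))k(x)-o(1)$.

2) Suppose that $\kbar<\infty$, and let $m=\E\sigma$. Then
$$\qlin(x)\to m^2,\qquad xA(x,x)=\tfrac23k(x)+o(1).$$
Moreover there is a constant $C$ such that, for every fixed $N\ge1$,
\begin{equation}\label{Lambda}
k(x)-o(1)\le x\Lambda(x)\le\sup_{x\le s\le Nx}k(s)+\frac CN+o(1).
\end{equation}
In particular $\limsup_{x\to0}x\Lambda(x)=\kbar$.
\end{proposition}

\begin{proof}
By \eqref{kappatail}, the bound \eqref{tail} holds in both cases. It gives
$$\E|w|\le C\sqrt x,\quad \E[w^2;|w|\le1]\le Cx\theta^4,\quad \PP(|w|>u)\le\frac{Cx\theta^2}{u^2}\quad(\theta^{-1}\le u\le\theta).$$
So $\tau(x)=x^{-1}\PP(|w|>\theta/2)$ is bounded. If $\kbar<\infty$, then $\tau(x)\to0$ by \eqref{kappatail}.

Put $R=\theta^{1/4}$ and $\eta=\theta^{-3/4}$, so that $\theta\eta=R$ and $R\eta\to0$. We split the $z$-axis into
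$$I=\{|z|\le\theta-\eta\},\qquad J=\{\theta-\eta<|z|<\theta+\eta\},\qquad U=\{|z|\ge\theta+\eta\}.$$
Since $e^\theta=x^{-o(1)}$, the small spins satisfy, uniformly in $|z|\le\theta+1$,
\begin{equation}\label{small}
\E[e^{zw-w^2/2};|w|\le1]=1+o(1),\qquad \E[w^2e^{zw-w^2/2};|w|\le1]\le x^{3/4}.
\end{equation}
For the same $z$ we have $(1+w^2)e^{-(w-z)^2/4}\le C\theta^2$. Hence, for $d\ge0$,
\begin{equation}\label{large}
\E\big[(1+w^2)e^{zw-w^2/2};\,|w|>1,\ |w-z|\ge d\big]\le C\theta^6e^{(z^2-\theta^2)/2-d^2/4}.
\end{equation}
We shall also use two consequences of \eqref{ell}, with $K$ large, and of \eqref{poly}:
\begin{equation}\label{far}
\inf_{|z|\le x^{-1/4}}\ell(z)\ge1-o(1),\qquad \int_{|z|>x^{-1/4}}\br{w^4}\gamma=o(x^2).
\end{equation}

\subsubsection*{Fact 1} \emph{We have $\ell=1+o(1)$ uniformly on $I$. If $\kbar<\infty$, then $\int_{I\cup U}b'^2\ell^j\gamma=o(x)$ for $j=0,1$.}

On $I$ we have $e^{(z^2-\theta^2)/2}\le2e^{-R}$. So \eqref{small} and \eqref{large} with $d=0$ give the first claim. They also give $b'\le\br{w^2}\le C(x^{3/4}+\theta^6e^{(z^2-\theta^2)/2})$ on $I$, whence
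$$\int_Ib'^2\ell\gamma\le C\big(x^{3/2}+x\theta^{11}e^{-R}\big)=o(x).$$
On $U$ we use $b'^2\le\br{(w-z)^4}$ and \eqref{bayes}, and split according to the size of $w$:
\begin{align*}
\int_Ub'^2\ell\gamma&\le\E[g^4;|w+g|\ge\theta+\eta]\\
&\le3x\tau(x)+\PP(|w|>\tfrac\eta2)\,\E[g^4;|g|\ge\tfrac\theta2]+\E[g^4;|g|\ge\theta+\tfrac\eta2]\\
&\le3x\tau(x)+Cx\theta^7e^{-\theta^2/8}+Cx\theta e^{-R/2}=o(x).
\end{align*}
This is the case $j=1$. The case $j=0$ follows from it and \eqref{far}.

\subsubsection*{Fact 2} \emph{For $j=0,1$,}
\begin{equation}\label{window}
\frac1x\int_Jb'^2\ell^j\gamma\ge\Big(\frac2{3-j}-o(1)\Big)k(x)-o(1).
\end{equation}
\emph{If $\kbar<\infty$, the left side equals $\frac2{3-j}k(x)+o(1)$.}

Consider the positive half $J_+$ of $J$. Let
$$D=\{|w-\theta|\le R\},\qquad p_+=\E[e^{-(w-\theta)^2/2};D],\qquad \rho=\rho(z)=p_+e^{z^2/2}.$$
All estimates below are uniform in $z\in J_+$. On $D$ we have $(w-z)^2=(w-\theta)^2+O(R\eta)$, so
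$$\E[e^{zw-w^2/2};D]=(1+o(1))\rho .$$
On $D^c$ we have $|w-z|\ge R/2$. Since $e^{(z^2-\theta^2)/2}\le2e^R$, the bounds \eqref{small} and \eqref{large} give
$$\E[e^{zw-w^2/2};D^c]=1+o(1),\qquad \E[w^2e^{zw-w^2/2};D^c]\le e^{-R^2/20}.$$
Thus $\ell=(1+o(1))(1+\rho)$. Under $\br\cdot$, the conditional mean of $w$ is $\theta+O(R)$ on $D$ and $o(1)$ on $D^c$. Decomposing the variance along $D$ and $D^c$, we obtain
\begin{equation}\label{var}
b'=(1+o(1))\frac{\theta^2\rho}{(1+\rho)^2}+\delta,\qquad 0\le\delta\le\br{(w-z)^2\one_D}+\br{w^2\one_{D^c}}.
\end{equation}
We have $\ell\ge\frac12$ on $J_+$, and $\int_{J_+}\gamma\le xe^R$. So \eqref{bayes} gives
\begin{equation}\label{delta}
\int_{J_+}\delta^2\ell^j\gamma\le C\,\PP(D)+Cxe^{R-R^2/10}\le Cx\tau(x)+o(x).
\end{equation}

The first term of \eqref{var} vanishes if $p_+=0$. Otherwise we take $\rho$ as the variable of integration, using $\gamma(z)=\gamma(0)p_+/\rho$ and $dz=d\rho/(z\rho)$:
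$$\int_{J_+}\frac{\theta^4\rho^2}{(1+\rho)^4}\,\ell^j\gamma=(1+o(1))\,\theta^3\gamma(0)p_+\int_{\rho_-}^{\rho_+}(1+\rho)^{j-4}d\rho,\qquad \rho_\pm\sim\frac{p_+}x\theta^2e^{\pm R}.$$
Since $p_+/x\le\tau(x)$, we have $\rho_-\to0$. If $p_+/x\ge\theta^{-4}$, then $\rho_+\to\infty$ and the last integral tends to $1/(3-j)$. If $p_+/x<\theta^{-4}$, then $\theta^3p_+=o(x)$. In both cases the expression equals
$$\frac{1+o(1)}{3-j}\,\theta^3\gamma(0)p_++o(x).$$
The negative half of $J$ is treated in the same way, with $p_-$ defined from $-w$. By \eqref{k},
$$\theta^3\gamma(0)(p_++p_-)=2xk(x)+O\big(x\tau(x)\theta^3e^{-R^2/2}\big)=2xk(x)+o(x).$$
Now \eqref{window} follows from $\delta\ge0$. If $\kbar<\infty$, then \eqref{delta} is $o(x)$, and the Cauchy-Schwarz inequality gives the equality.

\medskip
Part 1) is \eqref{window} with $j=0$. From now on $\kbar<\infty$. Facts 1 and 2 give
\begin{equation}\label{AM}
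xA(x,x)=\tfrac23k(x)+o(1),\qquad xM(x)=k(x)+o(1).
\end{equation}

\subsubsection*{Fact 3} \emph{We have $\qlin(x)\to m^2$.}

The nondecreasing functions $f_x=b/\sqrt x$ converge pointwise to $m$, hence locally uniformly. By \eqref{AM}, $\int f_x'^2\gamma$ is bounded, so $f_x(g)$ has bounded variance by Poincar\'e's inequality. Its median $f_x(0)$ is bounded, so $\int f_x^2\gamma$ is bounded. By \eqref{weight}, so is $\int z^2f_x^2\gamma$. Therefore $\qlin(x)=\int f_x^2\gamma\to m^2$.

\subsubsection*{Fact 4} \emph{The upper bound in \eqref{Lambda} holds.}

Since $v_s^2\le\br{\sigma^4}_s$, we have $\Eg[(L_s/L_x)v_s^2\mid B_x]\le\br{\sigma^4}_x$. We use this on $\{|B_x|>x^{1/4}\}$, and the lower bound on $L_x$ from \eqref{far} on the complement. This gives, uniformly in $s\ge x$,
$$A(x,s)\le(1+o(1))M(s)+o(1).$$
By \eqref{AM} and $M(s)\le3/s^2$, the function $sM(s)$ is bounded on $(0,\infty)$. So $xM(s)\le C/N$ for $s\ge Nx$, while $xM(s)\le k(s)+o(1)$ for $x\le s\le Nx$. It remains to note that $\Lambda(x)\le\sup_{s\ge x}A(x,s)$.

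\subsubsection*{Fact 5} \emph{The lower bound in \eqref{Lambda} holds.}

Let $s=(1+\eps)x$ with $\theta^{-5/3}\le\eps\le\theta^{-3/2}$. All estimates below are uniform in $\eps$. We write $I(x)$ and $J(s)$ to show the parameter in the sets $I$ and $J$.

We first check that $k(s)=k(x)+o(1)$. We have $\theta(s)=\theta+O(\eps/\theta)$. On $\{||w|-\theta|\le R\}$, passing from $x$ to $s$ moves the argument of $\gamma$ in \eqref{k} by $O(\eps\theta)=O(\theta^{-1/2})$. This multiplies the integrand by $1+o(1)$. Off this set, both integrands are at most $e^{-R^2/4}\one_{\{|w|>\theta/3\}}$, and they contribute $o(1)$ to $k$.

Next we condition on $B_s=z\sqrt s$, with $z\in J(s)$. Then $B_x/\sqrt x$ is Gaussian with variance at most $\eps$. Since $\eta=o(\eps\theta)$, the absolute value of its mean is
$$\frac{|z|}{\sqrt{1+\eps}}\le\Big(1-\frac\eps3\Big)(\theta+2\eta)\le\theta-\eta-\frac{\eps\theta}4 .$$
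As $\eps\theta/\sqrt\eps\ge\theta^{1/6}$, we have $B_x/\sqrt x\in I(x)$ with conditional probability $1-o(1)$. On this event $L_x=1+o(1)$, by Fact 1. Fact 2 at the parameter $s$, with $j=1$, now gives
$$xA(x,s)\ge(1-o(1))\,x\,\Eg\big[L_sv_s^2;\,B_s/\sqrt s\in J(s)\big]=k(x)+o(1).$$
Finally, take $s=(1+\theta^{-3/2})x$ in the definition of $\Lambda(x)$. In that average, the values $u<(1+\theta^{-5/3})x$ have total weight at most $2\theta^{-1/6}$. Hence $x\Lambda(x)\ge k(x)-o(1)$.
\end{proof}

For centered spins we need one more estimate. Let $\KL(x)=\Eg[L_x\log L_x]$. It is the relative entropy of the law of $w+g$ with respect to that of $g$.

\begin{proposition}\label{prop:entropy}
We have $\sup_{x>0}\KL(x)/x^2<\infty$ if and only if
\begin{equation}\label{centered}
T(a)=O(a^{-4}\log a)\quad\text{and}\quad\E\sigma=0 .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\KL(x)\le Cx^2$. Take $r^2=10\log a$ and $x=r^2/a^2$. Then $p=\PP(|w+g|>r)\ge T(a)/2$ and $p_0=\PP(|g|>r)\le a^{-5}$. Jensen's inequality for the nonnegative convex function $\ell\log\ell-\ell+1$ gives $\KL(x)\ge p\log(p/p_0)-p$. For large $a$, it follows that either $T(a)\le a^{-4}$ or $T(a)\log a\le Cx^2$. This proves the tail bound. The entropy inequality with a linear test function gives $\KL(x)\ge x(\E\sigma)^2/2$, so $\E\sigma=0$.

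Conversely, assume \eqref{centered}. By convexity $\KL(x)\le x\E\sigma^2/2$, so only small $x$ matter. Let $r^2=\log(1/x)$, and let $w_0,w_0'$ be independent copies of $w$ conditioned on $|w|\le r$. We use convexity again, and bound the relative entropy of $w_0+g$ by its $\chi^2$ divergence:
$$\KL(x)\le\E[e^{w_0w_0'}-1]+\tfrac12\E[w^2;|w|>r].$$
The last term is $O(x^2)$, because $\E[\sigma^2;|\sigma|>a]=O(a^{-2}\log a)$. Since $\E w=0$, this also gives $\E w_0=O(x^2)$. If $|w_0w_0'|>1$, both factors exceed $1/r$ in absolute value. Hence
$$\E[e^{w_0w_0'}-1]\le(\E w_0)^2+(\E w_0^2)^2+e^{r^2}\PP(|w_0|>1/r)^2=O(x^2)+O(x^3r^{12}).\qedhere$$
\end{proof}

\section{The Sherrington-Kirkpatrick model}\label{sec:sk}

In the variable $x=2qt$, the function minimized in \eqref{RS} is
$$F_t(x)=\alin(x)+\frac{x^2}{8t}.$$
It is continuous, $F_t(0)=0$, and $\alin(x)\ge-C(1+x)$ by \eqref{ell}. So minimizers exist, and they all tend to $0$ with $t$. A positive minimizer satisfies
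\begin{equation}\label{fixed}
\qlin(x)=x/(2t).
\end{equation}

We recall the Parisi formula for bounded spins. Let $\zeta$ be a finitely supported probability on $[0,S]$, and write $\zeta(u)=\zeta([0,u])$. Let $\Phi$ be the Cole-Hopf solution of
$$\partial_u\Phi+\tfrac12\big(\partial_y^2\Phi+\zeta(u)(\partial_y\Phi)^2\big)=0,\qquad\Phi(S,y)=\log L(S,y),$$
and put $\Par(\zeta)=\Phi(0,0)+\frac1{8t}\int s^2\zeta(ds)$. This does not depend on $S$. Then, for bounded spins and every $n$,
\begin{equation}\label{parisi}
\alpha_n(t)\le\inf_\zeta\Par(\zeta)=\lim_{n\to\infty}\alpha_n(t),
\end{equation}
where $\zeta$ ranges over the finitely supported probabilities on $[0,\infty)$. The inequality is Guerra's bound~\cite{Gue}. For the compensated model, see \cite[Theorem 1.1 and the proof of Proposition 2.1]{HBC} with $D=1$ and $\xi(r)=tr^2$, and also~\cite{MP}.

For a general law, a superscript $K$ refers to the spin conditioned on $|\sigma|\le K$. By monotone convergence, $\alpha_n^K(t)+\log(1-T(K))$ increases to $\alpha_n(t)$ as $K\to\infty$. Together with \eqref{parisi}, this shows that $\alpha_n(t)$ converges, and that
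\begin{equation}\label{trunc}
\alpha_\infty(t)=\lim_{K\to\infty}\alpha_\infty^K(t).
\end{equation}
Take $\zeta=\lambda\delta_x+(1-\lambda)\delta_s$, with $0\le x<s$ and $0<\lambda\le1$, and let $K\to\infty$. With $Y=L_s/L_x$, monotone convergence gives the upper bound
\begin{equation}\label{onestep}
\alpha_\infty(t)\le F_t(x)+\frac1\lambda\Eg\log\Eg[Y^\lambda\mid B_x]+(1-\lambda)\frac{s^2-x^2}{8t}.
\end{equation}
The case $\lambda=1$ shows that $\alpha_\infty(t)\le\min F_t\le0$.

\begin{proposition}\label{prop:criterion}
Fix $t>0$ and any spin law.

1) We have $\alpha_\infty(t)=0$ if and only if $\KL(s)\le s^2/(8t)$ for all $s>0$.

2) Let $x>0$ minimize $F_t$. Then \eqref{RS} holds if and only if $x\Lambda(x)\le\qlin(x)$. In that case $F_t$ has no minimizer in $[0,x)$, unless $\sigma$ is a centered Gaussian variable.
\end{proposition}

\begin{proof}
Suppose that $\alpha_\infty(t)=F_t(x)$ for some $x\ge0$. The random variable
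$$-\frac{\log\Eg[Y^\lambda\mid B_x]}{\lambda(1-\lambda)}$$
is nonnegative, and it tends to $\Eg[Y\log Y\mid B_x]$ as $\lambda\uparrow1$. By \eqref{onestep} and Fatou's lemma,
\begin{equation}\label{necessary}
\Eg[Y\log Y]\le\frac{s^2-x^2}{8t}\qquad\text{for all }s>x.
\end{equation}
We now use the functions $\Gamma$ and $G$ of Section~\ref{sec:frame}. When $x>0$ or $\E\sigma^2<\infty$, Proposition~\ref{prop:girsanov} shows that \eqref{necessary} means $G\ge0$ on $[x,\infty)$.

1) Necessity is \eqref{necessary} with $x=0$. Conversely, the bound on $\KL$ implies $\E\sigma^2<\infty$, by Proposition~\ref{prop:entropy}. Proposition~\ref{prop:lower} with $x=0$ then gives $\alpha_\infty(t)\ge0$.

2) By \eqref{fixed} and Proposition~\ref{prop:girsanov}, for $s\ge x$,
$$G(s)=\frac{(s-x)^2}{8t}-\frac12\int_x^s(s-u)A(x,u)\,du .$$
So \eqref{necessary} is equivalent to $2t\Lambda(x)\le1$, that is, to $x\Lambda(x)\le\qlin(x)$. This proves necessity.

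Conversely, assume that $2t\Lambda(x)\le1$. For $u\le x$, the Hermite expansion of $b$ gives
$$\Gamma(u)=\frac1x\sum_{j\ge0}\beta_j(x)^2\Big(\frac ux\Big)^j .$$
This function is convex. At $u=x$ its value is $x/(2t)$ and its left derivative is $A(x,x)\le1/(2t)$. Hence $\Gamma(u)\ge u/(2t)$ on $[0,x]$, and $G\ge0$ there too. Proposition~\ref{prop:lower} gives \eqref{RS}.

If some $s<x$ is also a minimizer, Proposition~\ref{prop:lower} gives $G(s)\le0$. So $\Gamma(u)=u/(2t)$ on $[s,x]$, and $\beta_j(x)=0$ for $j\neq1$. Then $b(z)=\beta_1z$. By uniqueness of Laplace transforms, the spin law tilted by $e^{-x\sigma^2/2}$ is centered Gaussian, and so is the spin law itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficient conditions.} If \eqref{centered} holds, Propositions~\ref{prop:entropy} and~\ref{prop:criterion} give $\alpha_\infty(t)=0$ for small $t$. This implies \eqref{RS}.

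Now suppose that $\kbar<\infty$ and $m\ne0$. Since $\qlin(x)\to m^2>0$, the function $F_t$ is strictly decreasing near $0$. So every minimizer $x(t)$ is positive, and \eqref{fixed} gives
\begin{equation}\label{xt}
x(t)\sim2m^2t\qquad(t\to0).
\end{equation}
If $\kbar<m^2$, Proposition~\ref{prop:asympt} gives $x\Lambda(x)<\qlin(x)$ for small $x$. By Proposition~\ref{prop:criterion}, \eqref{RS} holds for small $t$.

\emph{Necessary conditions.} Take any law for which \eqref{RS} holds on $(0,t_0]$ and \eqref{centered} fails. We show that it has a finite mean $m\neq0$ and that $\kbar\le m^2$. With \eqref{kappatail}, this proves all the remaining assertions.

By Propositions~\ref{prop:entropy} and~\ref{prop:criterion}, $\alpha_\infty(t)<0$ for every $t$. So $0$ does not minimize $F_t$ when $t\le t_0$. The law is not centered Gaussian, so Proposition~\ref{prop:criterion} shows that the minimizer $x(t)$ is unique. It is therefore continuous in $t$. It is positive and tends to $0$ with $t$, so its range contains an interval $(0,x_0]$. Thus
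\begin{equation}\label{allx}
xA(x,x)\le x\Lambda(x)\le\qlin(x)\qquad(0<x\le x_0).
\end{equation}
By Proposition~\ref{prop:apriori}, $\qlin$ is bounded near $0$ and \eqref{tail} holds, so the mean $m$ exists. Since $\qlin(x(t))/x(t)=1/(2t)$ is unbounded, the same proposition gives $m\ne0$. Part 1) of Proposition~\ref{prop:asympt} and \eqref{allx} give $\kbar<\infty$. Part 2) and \eqref{allx} then give $\kbar\le m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
By dominated convergence,
$$\kappa(a)=\frac{a^3}2\int_{-\sqrt{\log a}}^\infty f\Big(a+\frac{au}{2\sqrt{\log a}}\Big)\gamma(u)\,du\longrightarrow c .$$
So Proposition~\ref{prop:asympt} gives $x\Lambda(x)\to c$, $xA(x,x)\to2c/3$ and $\qlin(x)\to m^2$. The assertions on \eqref{RS} and $q(t)$ follow from \eqref{xt} and Proposition~\ref{prop:criterion}. Finally, $\mathrm{AT}(t)=xA(x,x)/\qlin(x)$ at $x=x(t)$.
\end{proof}

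\begin{proof}[Proof of Theorem~\ref{thm:moments}]
1) Here $\kappa(a)\le a^2\sqrt{\log a}\,T(a/2)\to0$, so Theorem~\ref{thm:main} applies.

2) Choose $a_{j+1}\ge a_j^2$ with $\sum_j\psi(a_j)/\sqrt{\log a_j}<\infty$. Let
$$\PP(\sigma=a_j)=\frac2{\gamma(0)\,a_j^2\sqrt{\log a_j}},$$
and put the remaining mass at $1$. For $a_1$ large this is a probability with $1\le m^2<2$, and $\E[\sigma^2\psi(\sigma)]<\infty$. Since $\kappa(a_j)\ge2$, Theorem~\ref{thm:main} shows that \eqref{RS} fails at arbitrarily small $t$.

If $a^*$ is the first atom above $a/2$, then $\kappa(a)\le C(a/a^*)^2$ for large $a$. Hence $\kbar<\infty$, and $\kappa(a)\to0$ when $j\to\infty$ with $a$ within a bounded factor of $a_j^{3/2}$. Define $t_j'$ by $a(2m^2t_j')=a_j^{3/2}$. By \eqref{xt}, for each fixed $N$, the function $k$ tends to $0$ uniformly on $[x(t_j'),Nx(t_j')]$. So \eqref{Lambda} gives $x\Lambda(x)\to0$ along $x=x(t_j')$, while $\qlin(x)\to m^2$. Thus \eqref{RS} holds at $t_j'$ for large $j$. It remains to extract an alternating sequence.
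\end{proof}

\section{A framework for the change of measure}\label{sec:frame}

This section supplies the two tools used in Proposition~\ref{prop:criterion}. The first consists of classical filtering identities; compare~\cite{GSV,GWSV}. The second is the control argument of Auffinger and Chen~\cite{AC}, which leads to the optimality criterion of~\cite{JT,WKC}. We include proofs because our spins are unbounded.

Fix $t>0$ and $x\ge0$. If $x=0$, assume that $\E\sigma^2<\infty$. Define
$$\Gamma(u)=\begin{cases}\Eg\big[\Eg[m_x\mid B_u]^2\big],&u\le x,\\[2pt] \Eg\big[(L_u/L_x)\,m_u^2\big],&u\ge x,\end{cases}\qquad G(s)=\frac12\int_x^s\Big(\frac u{2t}-\Gamma(u)\Big)du\quad(s\ge0).$$
For $S>x$, let $\Et$ be the expectation with density $L_S/L_x$ with respect to $\Eg$. The two expectations agree on the Brownian path up to time $x$.

\begin{proposition}\label{prop:girsanov}
For $s\ge x$,
$$\Eg\Big[\frac{L_s}{L_x}\log\frac{L_s}{L_x}\Big]=\frac12\int_x^s\Gamma(u)\,du .$$
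If $x>0$, then $\Gamma(s)=\qlin(x)+\int_x^sA(x,u)\,du$.
\end{proposition}

\begin{proof}
For $x\le u\le S$, Fubini's theorem gives $\Et\br{|\sigma|^p}_u=\Eg\br{|\sigma|^p}_x$. This is finite for $p=2$. By \eqref{poly}, it is finite for all $p$ when $x>0$.

It\^o's formula gives $dL_u=m_uL_u\,dB_u$. By Girsanov's theorem, $W_u=B_u-\int_x^{u\vee x}m_r\,dr$ is a Brownian motion under $\Et$. For $u>x$,
$$d\log L_u=m_u\,dW_u+\tfrac12m_u^2\,du,\qquad dm_u=v_u\,dW_u .$$
By the moment bounds, the first stochastic integral is a square integrable martingale, and so is the second when $x>0$. Take the expectation in the first equation and the second moment in the other.
\end{proof}

\begin{proposition}\label{prop:lower}
We have $F_t(s)\ge F_t(x)+G(s)$ for all $s\ge0$, and
$$\alpha_\infty(t)\ge F_t(x)+\inf_{s\ge0}G(s).$$
\end{proposition}

\begin{proof}
Suppose first that the spins are bounded. Take $\zeta$ and $\Phi$ as in Section~\ref{sec:sk}, with $S>x$. Let $\xi_u=\Et[m_S\mid B_r,\,r\le u]$. Then $\xi_u=m_u$ for $u\ge x$, and $\Et[m_S\xi_u]=\Et\xi_u^2=\Gamma(u)$ for all $u\le S$. Put
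$$X_u=W_u+\int_0^u\zeta(r)\xi_r\,dr,\qquad \Delta(u)=\zeta(u)-\one_{\{u\ge x\}}.$$
The drift of $\Phi(u,X_u)$ is $\zeta(u)\big(\xi_u\partial_y\Phi-\frac12(\partial_y\Phi)^2\big)\le\frac12\zeta(u)\xi_u^2$, and $\partial_y\Phi$ is bounded. Hence
$$\Phi(0,0)\ge\Et\log L(S,X_S)-\frac12\int_0^S\zeta(u)\Gamma(u)\,du .$$
We have $X_S=B_S+\int_0^S\Delta(u)\xi_u\,du$. The function $\log L(S,\cdot)$ is convex, with derivative $m_S$ at $B_S$. With Proposition~\ref{prop:girsanov}, this gives
$$\Et\log L(S,X_S)\ge\alin(x)+\frac12\int_x^S\Gamma(u)\,du+\int_0^S\Delta(u)\Gamma(u)\,du .$$
Since $\int s^2\zeta(ds)=x^2-2\int_0^Su\Delta(u)\,du$, we conclude that
$$\Par(\zeta)\ge F_t(x)+\frac12\int_0^S\Delta(u)\Big(\Gamma(u)-\frac u{2t}\Big)du=F_t(x)+\int G(s)\,\zeta(ds).$$
Both claims follow for bounded spins, from $\Par(\delta_s)=F_t(s)$ and \eqref{parisi}.

For a general law we truncate. By \eqref{poly}, or by the assumption $\E\sigma^2<\infty$ when $x=0$, we have $m_x^K\to m_x$ in $L^2$ and $\Eg\br{\sigma^2}_x^K\to\Eg\br{\sigma^2}_x$. So $\Gamma^K(u)\to\Gamma(u)$ for $u\le x$.

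For $u>x$, the integrand of $\Gamma^K(u)$ converges pointwise and is at most $(L_u^K/L_x^K)\br{\sigma^2}_u^K$. This bound converges pointwise, and its expectation $\Eg\br{\sigma^2}_x^K$ converges to the expectation of its limit. By generalized dominated convergence, $\Gamma^K(u)\to\Gamma(u)$ again.

Finally, $\Gamma^K\le\Eg\br{\sigma^2}_x^K\le C$ uniformly in $K\ge K_0$. So $G^K\to G$ locally uniformly, and $G^K(s)\to\infty$ as $s\to\infty$, uniformly in $K$. Hence $\inf G^K\to\inf G$. Also $F_t^K\to F_t$ pointwise, by \eqref{poly}. With \eqref{trunc}, both inequalities pass to the limit.
\end{proof}

\end{document}
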